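\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\parhead}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\title{Bounding the Price of Decentralization\\ by Doubling the Builders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the builder region game of \"Oz et al., $K$ block builders choose locations, receive transactions after random delays, and include everything that arrives in time. The value of a transaction is split equally among its recipients. The main theorem of \"Oz et al.\ states that every pure Nash equilibrium achieves at least half of the optimal welfare.

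We give a simpler proof. We let the $K$ equilibrium builders and $K$ optimally placed builders operate in the same round, and observe that none of the $2K$ earns more than the corresponding builder earns in equilibrium. The proof uses no submodularity, marginal contributions, union bound, or formula for coverage probabilities. A variant gives the exact worst-case ratio $2-1/K$, the constant known from covering games. Both bounds hold for coarse correlated equilibria.
\end{abstract}

\section{Introduction}

When several builders contribute to a block, a transaction is included as soon as one of them receives it in time. Whether that happens depends on where the builders are. Builders who choose their own locations may gather around the same valuable sources and leave other sources unserved.

\"Oz, Wu, Correia, Yang, Mazorra, and Leonardos~\cite{oz} formalize this situation as the \emph{builder region game}, with equal sharing of rewards and no limit on block size. Their main result~\cite[Theorem~7]{oz} bounds its Price of Anarchy (PoA) by $2$. Like the classical proof for valid utility games~\cite{vetta,roughgarden}, theirs passes through an intermediate quantity: the welfare that a deviating player adds to that of the others. One shows that the deviator is paid at least this amount, and then that these amounts together make up the gap to the optimum. The second step is where the work lies.

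In this paper, we show that the intermediate quantity can be dropped (cf.\ Section~\ref{sec:theory}). Give each equilibrium builder a twin, located where the social planner would have put that builder, and let all $2K$ builders compete at once. Together they collect at least the optimal welfare. Each original builder earns at most its equilibrium payoff, because it has gained rivals. Each twin also earns at most that payoff: moving to the twin's region was not profitable even with fewer rivals. The optimum is therefore at most twice the equilibrium welfare. Our contributions are the following.

\begin{itemize}
\item We prove the factor-$2$ bound, in the full model of~\cite{oz} and for all equilibrium notions considered there, by one chain of inequalities read off from the definitions (Theorem~\ref{thm:poa} and Remark~\ref{rem:cce}).
\item By leaving one builder out of the doubled round, we lower the bound to $2-1/K$ (Proposition~\ref{prop:sharp}). For this it is enough that one lowest-paid builder is best responding. The bound matches the example of~\cite{oz} for every $K\ge2$ (Proposition~\ref{prop:tight}).
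\item We exhibit a variant of the game in which the central inequality of the earlier proofs is false, while our proof applies unchanged (cf.\ Section~\ref{sec:discussion}).
\end{itemize}

\subsection{Related work}

\parhead{Location choice in block building}
The model, the factor-$2$ theorem, the existence of pure equilibria, and the lower-bound instance are due to \"Oz et al.~\cite{oz}. Their existence proof uses Rosenthal's potential~\cite{rosenthal}. We reproduce that proof and the instance for completeness. Other models of location choice by concurrent proposers appear in~\cite{babel,moallemi}.

\parhead{Factor-$2$ bounds}
Vetta~\cite{vetta} proved the factor $2$ for valid utility games with nondecreasing submodular welfare. Roughgarden~\cite{roughgarden} recast the proof as a smoothness argument and showed that such arguments extend to coarse correlated equilibria. For deterministic coverage there is a direct version, which counts the customers served by the optimum and missed by the equilibrium; see, for example,~\cite{tardos}. The union of the two profiles already appears in the Vetta--Roughgarden proof, and we borrow it from there. That proof evaluates the \emph{welfare} of the union by telescoping, whereas we add up the \emph{payoffs} of its members. The property we use, that shares do not rise when others join, is known as population monotonicity~\cite{sprumont} or cross-monotonicity~\cite{moulin}. We are not aware of an earlier derivation of the factor $2$ along these lines.

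\parhead{The constant $2-1/K$}
This constant is known for equal sharing in covering games~\cite{gairing,ramaswamy} and for Shapley facility location games~\cite{benporat}. Nakajima~\cite{nakajima} gives a short proof when each player covers a single element. We claim no novelty for the constant, and include it because the doubling argument reaches it with one further observation.

\section{Model}\label{sec:model}

We use the model of~\cite{oz}. Our only change is to write its definitions for an arbitrary finite group of builders.

\subsection{Transactions and reception}

There is a finite set $\R$ of regions and a finite set of sources, each located in a region. During a round of length $\Delta$, the sources emit a random set $\J$ of transactions. Transaction $j$ has a region of origin $k_j$, an emission time $t_j\in[0,\Delta]$, and a value $V_j>0$. Of the value-flow assumption in~\cite{oz}, we need only its consequence $\E[\sum_{j\in\J}V_j]<\infty$, which makes all expectations below finite.

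Let $D_{k\to i}$ be the random latency from region $k$ to region $i$. Given the transactions, a builder in region $i$ receives $j$ with probability $\Pr(D_{k_j\to i}\le\Delta-t_j)$, and different builders receive independently. We write $\T_a\subseteq\J$ for the set that builder $a$ receives. Builders include every transaction they receive.

\subsection{Payoffs and welfare}

A \emph{group} is a finite set $S$ of builders, each assigned to a region. Several builders may share a region. Let $n_j(S):=|\{a\in S: j\in\T_a\}|$ be the number of recipients of $j$ in $S$. The payoff of a member $a\in S$ and the welfare of the group are
\begin{equation}\label{eq:def}
u_a(S):=\E\Bigl[\,\sum_{j\in\T_a}\frac{V_j}{n_j(S)}\Bigr],
\qquad
W(S):=\E\Bigl[\,\sum_{j\in\J}V_j\,\mathbf 1\{n_j(S)\ge1\}\Bigr].
\end{equation}
These numbers depend only on the regions of the members of $S$. In particular, they do not change if we also draw receptions for builders outside $S$. We may therefore evaluate all subgroups of a group on the same realization of the round.

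\subsection{Equilibrium and social optimum}

The \emph{builder region game} has players $\B=\{1,\dots,K\}$, each of whom chooses a region. For a profile $\s\in\R^K$, we write $u_b(\s)$ and $W(\s)$ for $u_b(\B)$ and $W(\B)$ when the builders are located according to $\s$.

The profile $\s$ is a \emph{pure Nash equilibrium} if $u_b(i,\s_{-b})\le u_b(\s)$ for all $b\in\B$ and $i\in\R$. A distribution $\sigma$ over profiles is a \emph{coarse correlated equilibrium} if each of these inequalities holds in expectation over $\s\sim\sigma$. Mixed Nash and correlated equilibria are special cases.

We write $\s^*$ for a profile that maximizes $W$. When $W(\s^*)>0$, the PoA is the largest value of $W(\s^*)/W(\s)$ over pure Nash equilibria $\s$, and the Price of Stability is the smallest.

\section{Equilibrium and Efficiency}\label{sec:theory}

We first recall that equilibria exist, then prove the factor-$2$ bound, and finally determine the worst case for each $K$. The main theorem is proved in full here and depends on no other statement. The propositions are proved in Appendix~\ref{app:proofs}.

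\subsection{Pure Nash equilibria}

\begin{proposition}[Existence~\cite{oz}]\label{prop:exist}
The builder region game has a pure Nash equilibrium.
\end{proposition}

\subsection{Price of Anarchy via doubling}

\begin{theorem}[Price of Anarchy bound]\label{thm:poa}
Every pure Nash equilibrium $\s$ of the builder region game satisfies $W(\s^*)\le 2\,W(\s)$.
\end{theorem}

\begin{proof}
Two facts are immediate from~\eqref{eq:def}.
\begin{itemize}
\item[(a)] The payoffs in a group add up to its welfare, since $n$ shares of $1/n$ add up to $1$.
\item[(b)] Enlarging a group cannot lower its welfare or raise a member's payoff, since no $n_j$ decreases.
\end{itemize}
Locate $\B$ according to $\s$. For each $b\in\B$, add a new builder $b^*$ in region $s^*_b$, and let $\A$ be the group of all $2K$ builders. Then
\begin{equation}\label{eq:main}
W(\s^*)\;\le\;W(\A)\;=\;\sum_{b\in\B}\bigl[u_b(\A)+u_{b^*}(\A)\bigr]\;\le\;\sum_{b\in\B}\bigl[u_b(\s)+u_b(s^*_b,\s_{-b})\bigr].
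\end{equation}
The equality is (a). The inequalities are (b), because $\A$ contains the groups $\{b^*:b\in\B\}$, $\B$, and $(\B\setminus\{b\})\cup\{b^*\}$, which are located at $\s^*$, $\s$, and $(s^*_b,\s_{-b})$. At equilibrium, each bracket on the right is at most $2u_b(\s)$, and by (a) these bounds add up to $2W(\s)$.
\end{proof}

\noindent\textbf{Interpretation.}
At equilibrium, an entrant cannot earn more than an incumbent did, since the incumbent could have taken the entrant's place. All welfare is paid out to builders. Hence doubling their number can at most double welfare, wherever the entrants are placed.

\begin{remark}[Coarse correlated equilibria]\label{rem:cce}
The chain~\eqref{eq:main} holds for every profile $\s$. Its two ends form the $(1,1)$-smoothness inequality, and the usual averaging~\cite{roughgarden} applies. If $\s$ is drawn from a coarse correlated equilibrium $\sigma$, each bracket on the right has expectation at most $2\,\E_\sigma[u_b(\s)]$. Thus $W(\s^*)\le2\,\E_\sigma[W(\s)]$, which recovers~\cite[Remark~8]{oz}.
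\end{remark}

\subsection{The worst case for $K$ builders}

On a transaction that the planner covers, the twins supply at least one new recipient. We can therefore remove one original builder from $\A$, and the others still face at least as much competition for that transaction as before. This leaves $2K-1$ payoffs to count.

\begin{proposition}[Sharp bound]\label{prop:sharp}
In the builder region game, let $\s$ be any profile, and let $b$ be a builder with no profitable deviation from $\s$. Then
\[
W(\s^*)\le W(\s)+(K-1)\,u_b(\s).
\]
In particular, $W(\s^*)\le(2-1/K)\,W(\s)$ whenever some lowest-paid builder has no profitable deviation, and hence at every pure Nash equilibrium. Every coarse correlated equilibrium $\sigma$ likewise satisfies $W(\s^*)\le(2-1/K)\,\E_\sigma[W(\s)]$.
\end{proposition}

The instance of~\cite[Proposition~9]{oz} shows that this constant cannot be improved.

\begin{proposition}[Tightness]\label{prop:tight}
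For every $K\ge2$, the supremum of the PoA over builder region games with $K$ builders is $2-1/K$. The same holds for the Price of Stability.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

Let $M_b:=W(s^*_b,\s_{-b})-W(\s_{-b})$ be the welfare that $b$ adds after deviating, where $W(\s_{-b})$ is the welfare of the other $K-1$ builders. In the builder region game, $M_b$ is the value that only $b$ would receive. The earlier proofs establish, for every profile $\s$,
\begin{equation}\label{eq:old}
W(\s^*)-W(\s)\;\le\;\sum_{b\in\B}M_b\;\le\;\sum_{b\in\B}u_b(s^*_b,\s_{-b}).
\end{equation}
In~\cite{oz}, the first inequality comes from writing welfare as an integral of coverage probabilities, comparing products, and applying a union bound. In~\cite{vetta,roughgarden}, it comes from adding the optimal players one at a time and applying submodularity to each increment. To use that argument here, one must also verify that $W$ is submodular. Both routes then finish with fact (a) and the equilibrium condition, as we do. Our proof replaces the definition of $M_b$ and both inequalities in~\eqref{eq:old} by facts (a) and (b) for the larger group.

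The first inequality in~\eqref{eq:old} is not implicit in our argument, because it does not follow from (a) and (b). Suppose that a transaction with $n$ recipients is worth $g(n)V_j$, split equally among them, and that welfare is the expected total worth. Assume that $g(0)=0$, that $g(n)$ is nondecreasing, and that $g(n)/n$ is nonincreasing for $n\ge1$. Then (a) and (b) hold, so the proof of Theorem~\ref{thm:poa} applies unchanged.

One such function rewards redundant inclusion: $g(1)=g(2)=g(3)=1$, and $g(n)=4/3$ for $n\ge4$. Take four builders, two regions, and one transaction of value $1$ that is always received in region $1$ and never in region $2$. For $\s=(1,1,2,2)$ and $\s^*=(1,1,1,1)$, we have $W(\s^*)-W(\s)=1/3$. A deviating builder is only the second or third recipient, so every $M_b$ is $0$. The first inequality in~\eqref{eq:old} thus fails at this profile, while~\eqref{eq:main} holds at all profiles.

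\subsection{Scope and limitations}

The earlier proofs are elementary too. What we gain is the removal of their one substantive step. Our argument does not supersede Vetta's theorem, since payoffs in a valid utility game need not satisfy (b). Proposition~\ref{prop:sharp} uses the fact that all builders choose from the same regions and have the same reception law in each. As in~\cite{oz}, blocks have unlimited capacity. We do not revisit the utility-concentration bounds or the simulations of that paper.

\section{Conclusion}

The factor-$2$ bound for the builder region game follows from adding up payoffs in a round where the equilibrium and optimal builders are all present. Removing one lowest-paid equilibrium builder from that round gives the exact worst-case ratio $2-1/K$.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Following~\cite{oz,rosenthal}, let $H_n:=\sum_{\ell=1}^n1/\ell$ with $H_0:=0$, and put $\Phi(S):=\E[\sum_{j\in\J}V_jH_{n_j(S)}]$. Since $H_n-H_{n-1}=1/n$, every $b\in\B$ satisfies
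\[
\Phi(\B)=\Phi(\B\setminus\{b\})+u_b(\B).
\]
The first term on the right does not depend on the region of $b$. A profitable deviation therefore increases $\Phi(\B)$, so a profile that maximizes $\Phi(\B)$ over the finite set $\R^K$ is a pure Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For now, let the profile $\s$ and the builder $b$ be arbitrary. Form $\A$ as in the proof of Theorem~\ref{thm:poa}. Put $\A':=\A\setminus\{b\}$ and, for each $c\in\B$, put $\B_c:=(\B\setminus\{b\})\cup\{c^*\}$. The group $\B_c$ is located at $(s^*_c,\s_{-b})$, with $c^*$ in the role of $b$.

Suppose that some twin receives transaction $j$. Then $n_j(\A')\ge n_j(\B)$, because passing from $\B$ to $\A'$ removes at most one recipient and adds at least one. Also $n_j(\A')\ge n_j(\B_c)$, because $\B_c\subseteq\A'$. Reading $0/0$ as $0$, we obtain
\[
1=\sum_{a\in\A'}\frac{\mathbf 1\{j\in\T_a\}}{n_j(\A')}
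\le\sum_{c\in\B\setminus\{b\}}\frac{\mathbf 1\{j\in\T_c\}}{n_j(\B)}
+\sum_{c\in\B}\frac{\mathbf 1\{j\in\T_{c^*}\}}{n_j(\B_c)}.
\]
If no twin receives $j$, the right-hand side is still nonnegative. In both cases it is at least the indicator that some twin receives $j$. Multiplying by $V_j$, summing over $j$, and taking expectations gives
\begin{equation}\label{eq:sharp}
W(\s^*)\le\sum_{c\in\B\setminus\{b\}}u_c(\s)+\sum_{c\in\B}u_b(s^*_c,\s_{-b}).
\end{equation}
By fact (a), the first sum equals $W(\s)-u_b(\s)$. If $b$ has no profitable deviation, the second sum is at most $Ku_b(\s)$, which proves the first claim. If $b$ is also lowest paid, then $u_b(\s)\le W(\s)/K$, which proves the second.

For a coarse correlated equilibrium $\sigma$, choose $b$ to minimize $\E_\sigma[u_b(\s)]$ and average~\eqref{eq:sharp} over $\s\sim\sigma$. Each $s^*_c$ is a fixed region, so $\E_\sigma[u_b(s^*_c,\s_{-b})]\le\E_\sigma[u_b(\s)]$. Hence
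\[
W(\s^*)\le\E_\sigma[W(\s)]+(K-1)\,\E_\sigma[u_b(\s)]\le\Bigl(2-\frac1K\Bigr)\E_\sigma[W(\s)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The upper bound is Proposition~\ref{prop:sharp}. For the lower bound, we use the instance of~\cite{oz}. Fix $\varepsilon\in(0,1)$ and take $K$ regions with one source each. Latency is $0$ within a region and $2\Delta$ between regions, so a builder receives exactly the transactions of its own region. Each source emits one transaction at a uniformly random time. Its value is $K$ in region $1$ and $1-\varepsilon$ elsewhere.

Whatever the others do, a builder earns at least $K/K=1$ in region $1$ and at most $1-\varepsilon$ in any other region. The only equilibrium therefore places every builder in region $1$, and its welfare is $K$. Placing one builder in each region covers all transactions and has welfare $K+(K-1)(1-\varepsilon)$. The PoA and the Price of Stability both equal
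\[
2-\frac1K-\frac{K-1}{K}\,\varepsilon,
\]
which tends to $2-1/K$ as $\varepsilon\to0$.
\end{proof}

\end{document}
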